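# Attention Scale Decides Whether Transformers Beat Finite-State Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a fixed softmax Transformer, with unbounded context and exact real arithmetic, can predict an individual sequence better than every finite-state machine. The answer depends on the factor $\beta_t$ that multiplies the attention scores at position $t$. If $\beta_t$ is bounded it never can, even with arbitrary bounded relative position encodings and non-expansive recurrent layers. With rotary encodings, any $\beta_t\to\infty$ lets a single head predict a normal sequence with vanishing error. With $L$ global layers, no position encoding in those layers, and $\beta_t=t^\alpha$, the critical exponent is exactly $1/(L-1)$.

## 1 Introduction

Feder, Merhav and Gutman (1992) measured the predictability of an individual sequence by the smallest asymptotic error of a finite-state machine on it. They showed that Markov predictors, which see only a bounded window, attain the same value. On a normal binary sequence this value is $1/2$, in line with the classical results of Agafonov (1968) and Schnorr and Stimm (1972).

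Which models with infinitely many states do better? Real-time counter machines cannot compress normal sequences (Becher et al., 2015), whereas a single stack sometimes can (Carton and Perifel, 2024). The closest result to ours is due to Cifuentes et al. (2026), who prove that probabilistic, quantum and counter automata cannot beat deterministic automata at prediction.

A Transformer (Vaswani et al., 2017) stores a real vector for every past symbol and reads all of them at each step, so it is not covered by these results. Its known limitations concern the influence of single tokens (Hahn, 2020), the dispersion of attention (Veličković et al., 2025), and continuity in the prompt (Pasten et al., 2025). Those arguments rely on bounded attention scores. Multiplying the scores by $\log t$ removes some of the limitations (Chiang and Cholak, 2022; Nakanishi, 2025), and polynomial factors allow the simulation of hard attention (Yang et al., 2024). To our knowledge, whether Transformers can beat finite-state predictability has not been settled in any of these regimes.

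We answer the question in all three. With a bounded scale, the Transformer predictability of every sequence equals its finite-state predictability. For rotary encodings, boundedness is also necessary. Without position encodings in the global layers, logarithmic scaling never suffices, and we find the exact polynomial threshold at every depth. The last analysis also gives a strict depth hierarchy that holds at any width and precision.

## 2 Definitions and Preliminaries

### 2.1 Finite-State Predictors

Let $x=x_1x_2\cdots$ be a sequence over a finite alphabet $\mathcal X$. After reading $x_1,\dots,x_t$, a predictor outputs a probability vector $p_t$ on $\mathcal X$. Its average loss is
$$\mathcal L_n(x)=\frac1n\sum_{t=1}^n\ell(p_t,x_{t+1}),$$
where $\ell$ is continuous with values in $[0,1]$. The main example is the *error loss* $\ell(p,a)=1-p(a)$.

An $S$-state predictor has states $s_t=g(s_{t-1},x_t)$ in a set of size $S$, and outputs $p_t=f(s_t)$. Let $F_{S,n}(x)$ be the least value of $\mathcal L_n(x)$ over $(g,f,s_0)$. The *finite-state predictability* of $x$ is
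$$\pi(x)=\lim_{S\to\infty}\limsup_{n\to\infty}F_{S,n}(x).$$

We call a predictor *finite-state bounded* if, for every loss and every $\varepsilon>0$, there are $S$ and $n_0$ such that
$$F_{S,n}(x)\le\mathcal L_n(x)+\varepsilon\qquad\text{for all $x$ and all }n\ge n_0 .$$
Such a predictor has $\limsup_n\mathcal L_n(x)\ge\pi(x)$ on every sequence.

A binary sequence is *normal* if each word of each length $m$ has limiting frequency $2^{-m}$.

### 2.2 Transformers

The weights, depth and width are fixed, and the context is the whole prefix. The *attention scale* is a nondecreasing sequence $\beta_t\ge1$.

**Embedding and output.** The first layer receives an embedding of $x_t$. A locally Lipschitz map turns the last layer's vector at position $t$ into $p_t$.

**Attention layer.** A layer maps vectors $h_t$ to $\Phi(h_t,o_t^1,o_t^2,\dots)$, where the $o_t^i$ are the outputs of finitely many heads. The map $\Phi$ is any locally Lipschitz function. This covers residual connections, ordinary and gated feedforward networks, and layer normalization with a positive stabilizing constant. A head computes
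$$o_t=\frac{\sum_{s\le t}w(t-s)\,e^{\beta_t\sigma(h_t,h_s,r_{t-s})}\,v(h_s,r_{t-s})}{\sum_{s\le t}w(t-s)\,e^{\beta_t\sigma(h_t,h_s,r_{t-s})}}.\tag{1}$$
The score $\sigma$ and the value $v$ are locally Lipschitz. The *relative encoding* $r_0,r_1,\dots$ is an arbitrary bounded sequence of vectors. The *decay* $w\ge0$ is nonincreasing, with $w(0)=1$.

Equation (1) includes sliding windows, the encodings of Shaw et al. (2018), rotary encodings (Su et al., 2024), and ALiBi (Press et al., 2022).

**Local and global heads.** A *local head* has a finitely supported $w$ and uses the constant $1$ in place of $\beta_t$. A *plain global head* has $w\equiv1$, score $\langle\mathbf q(h_t),\mathbf k(h_s)\rangle$ and value $\mathbf v(h_s)$, with $\mathbf q,\mathbf k,\mathbf v$ locally Lipschitz.

A *NoPE Transformer* consists of attention layers with heads of these two kinds only. Its local heads may still use any relative encoding. A layer is *global* if it contains a global head, and *local* otherwise.

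**Recurrent layer.** In Thm. 3.2 we also allow layers that output $\Phi(h_t,z_t)$, where $z_t=R(z_{t-1},h_t)$. The state stays in a compact subset of a finite-dimensional normed space, and $R$ is continuous and $1$-Lipschitz in $z$. Examples are input-gated moving averages, stochastic matrices acting on distributions, and quantum channels acting on density matrices. A fixed rotation is another example, so sinusoidal absolute encodings are covered too.

## 3 Prediction Limits of Transformers

We begin with a structural description of NoPE Transformers and then state the limits. All proofs appear in Appendix A.

### 3.1 Transformers as slowly varying Markov predictors

A Transformer with bounded attention span is a Markov predictor (Basu et al., 2023): it applies a fixed table to the last few symbols. Global heads make this table change with time. The following bound controls how fast it changes.

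**Proposition 3.1.** *Consider a NoPE Transformer with $L\ge1$ global layers. There are constants $k$ and $C$ such that, for every $x$, there are maps $H_t$ from $\mathcal X^k$ to probability vectors with $p_t=H_t(x_{t-k+1},\dots,x_t)$ and*
$$\sum_{t<n}\max_{c\in\mathcal X^k}|H_{t+1}(c)-H_t(c)|\le C\beta_n^{L-1}\log n\qquad(n\ge2).\tag{2}$$

Symbols at indices below $1$ are set to a fixed letter. A direct bound on individual attention weights would be exponential in $\beta_n$. We avoid this by charging the weight of each new token to the growth of the log-partition function.

### 3.2 Theoretical Limits

We first treat a bounded scale.

**Theorem 3.2.** *If $\beta_t$ is bounded, then every Transformer built from the attention and recurrent layers of Sec. 2.2 is finite-state bounded.*

The next theorem shows that no unbounded scale can be allowed, however slowly it grows. Its score is that of a rotary head with constant query and key.

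**Theorem 3.3.** *Let $\beta_t\to\infty$, let $\omega$ be irrational, and let $\mathcal X=\{\pm1\}$. Consider the one-head Transformer with $w\equiv1$, score $\cos(2\pi\omega(t+1-s))$, value $x_s$, and output $p_t(\pm1)=(1\pm o_t)/2$. Under the error loss, there is a normal sequence $x$ with $\mathcal L_n(x)\to0$ and $\pi(x)=1/2$.*

For NoPE Transformers the threshold is much higher, and it depends on depth.

**Theorem 3.4.** *A NoPE Transformer with $L\ge1$ global layers is finite-state bounded whenever $\beta_n^{L-1}\log n=o(n)$. In particular, this holds at every depth if $\beta_t=t^{o(1)}$, and it holds for $\beta_t=t^\alpha$ if $\alpha(L-1)<1$.*

This exponent is optimal at every depth.

**Theorem 3.5.** *Let $L\ge2$ and $\beta_t=t^\alpha$ with $\alpha(L-1)>1$, and use the error loss.*

1. *Over an alphabet of eight letters, there are an $L$-layer Transformer with only plain global heads and a sequence $x$ such that $\mathcal L_n(x)\to0$ and $\pi(x)=1/2$.*
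2. *Over the binary alphabet, there are a NoPE Transformer with $L$ global and two local layers and a sequence $x$ such that $\mathcal L_n(x)\to0$ and $\pi(x)\ge1/18$.*

### 3.3 Understanding the limits

Thm. 3.2 identifies the best performance that Transformers with bounded scale can reach on a given sequence.

**Corollary 3.6.** *Under the error loss, for every binary $x$, the infimum of $\limsup_n\mathcal L_n(x)$ over the Transformers of Thm. 3.2 equals $\pi(x)$.*

The theorem also separates relative from absolute encodings. An arbitrary absolute encoding could supply $x_{t+1}$ at position $t$, and so predict any one chosen sequence. An arbitrary bounded relative encoding also holds infinitely many bits, yet it gives no advantage on any sequence.

The logarithmic scale $\beta_t=1+\log t$ separates two designs. It lets one global rotary head beat all finite-state machines. It does not let any stack of local rotary layers and plain global layers do so.

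Prop. 3.1 applies beyond prediction. Say that a Transformer on $\{\pm1\}$ *computes majority* if, for all $x$ and $t$, it has $p_t(+1)\ge2/3$ when $x_1+\dots+x_t>0$ and $p_t(+1)\le1/3$ otherwise.

**Corollary 3.7.** *For $\beta_t=t^\alpha$ with $\alpha>0$, the least number of global layers in a NoPE Transformer that computes majority is $1+\lceil1/\alpha\rceil$.*

Yang et al. (2025) prove a depth hierarchy for Transformers whose activations are rounded to fixed precision. Cor. 3.7 involves no rounding and instead requires a constant output margin.

For a softmax output, Thms. 3.2 and 3.4 extend to logarithmic loss. The model's probabilities are then bounded below, so we may use the loss $-\log\max\{p(a),\eta\}$ for small $\eta$. Replacing a finite-state output by the normalization of $\max\{p,\eta\}$ costs at most $|\mathcal X|\eta$, and we let $\eta\to0$.

The two theorems do not cover discontinuous operations, such as greedy decoding with a vanishing margin or normalization without a stabilizing constant.

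## 4 Conclusion

Unbounded context and exact arithmetic do not by themselves take a Transformer beyond finite-state prediction. Its attention must also sharpen with length. Any rate of sharpening suffices with rotary encodings, while $L$ global layers without position encodings have critical scale $t^{1/(L-1)}$.

We have not determined what happens exactly at $\alpha(L-1)=1$. Our separating sequences are constructed for the purpose, and it would be interesting to know whether natural data shows the same thresholds.

## A Proofs

We use the standard bound for exponential weights. With $K$ experts, $m$ rounds and losses in $[0,1]$, its expected regret is at most $\sqrt{(m\log K)/2}$ (Cesa-Bianchi and Lugosi, 2006, Thm. 2.2).

### A.1 Bounded Scale

A *feature* assigns to every $x$ a sequence $h_t(x)$ in a fixed compact subset of a Euclidean space. All activations are features, because attention takes convex combinations.

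A *template* of length $m$ is a map $G$ from nonempty words of length at most $m$ to that compact set. Divide the first $m\lfloor n/m\rfloor$ positions into consecutive blocks of length $m$. The error of $G$ on the block $(t,t+m]$ is
$$\frac1m\sum_{i=1}^m|h_{t+i}(x)-G(x_{t+1},\dots,x_{t+i})|.$$

A feature is *simple* if the following holds for every $\varepsilon>0$, all $m\ge m_0(\varepsilon)$, all $n\ge n_0(\varepsilon,m)$ and all $x$. There is a set of at most $e^{\varepsilon m}$ templates whose smallest error on a block, averaged over the blocks, is at most $\varepsilon$. This set may depend on $x$ and $n$.

Template values outside the compact set can be moved to a nearest point of it, which at most doubles the error. We also use that, for every $\delta>0$, a continuous function on a compact set satisfies $|f(u)-f(v)|\le\delta+C_\delta|u-v|$.

**Lemma A.1.** *If $p_t$ is simple, then the predictor is finite-state bounded.*

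*Proof.* Fix $\varepsilon$, a large $m$, and the templates for $x$ and $n$. Let the state of a machine be the part of the current block read so far. The number $S$ of states depends only on $m$ and $|\mathcal X|$.

The state determines each template's current prediction and its earlier losses in the block. Exponential weights over the templates, restarted in each block, therefore draws its prediction from a distribution determined by the state. Its average expected loss is at most
$$\mathcal L_n(x)+\delta+C_\delta\varepsilon+\sqrt{\varepsilon/2}+m/n.$$
Replacing the distribution at each state by the best single prediction in hindsight does not increase the loss. So this expression bounds $F_{S,n}(x)$. Choose $\delta$ and then $\varepsilon$ small. ∎

**Lemma A.2.** *Functions of $x_t$ are simple. Simplicity is preserved by:*

1. *forming tuples, applying continuous maps, and delaying by a fixed number of steps;*
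2. *limits, meaning that $h$ is simple if, for each $\delta>0$, some simple feature is within $\delta$ of $h$ for all $x$ and all $t\ge t_0(\delta)$;*
3. *recurrent layers.*

*Proof.* A function of $x_t$ needs one template. For tuples take products of template sets, and for continuous maps compose the templates. For a delay, shift the templates, which loses only a bounded number of positions per block. Part 2 follows from the triangle inequality.

For part 3, fix an $\varepsilon$-net of the state space, of size $N$. Choose $m_1$ with $\log N\le\varepsilon m_1$, and choose $C\ge1$ such that
$$|R(z,h)-R(z,h')|\le\varepsilon/m_1+C|h-h'|.$$
Take templates for the input $h$ with parameter $\varepsilon/(Cm_1)$, and cut each block into $\lceil m/m_1\rceil$ pieces of length at most $m_1$.

A new template consists of an input template and one net point for the start of each piece. It runs $R$ from these points on the template's values $\hat h$. By non-expansiveness, the best choice of net points gives error at most $2\varepsilon+C\sum|h_t-\hat h_t|$ at each position, where the sum is over that position's piece. The average error is thus at most $3\varepsilon$. For $m\ge m_1$, the number of templates is at most $e^{\varepsilon m}N^{\lceil m/m_1\rceil}\le e^{3\varepsilon m}$. ∎

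The next lemma handles arbitrary relative encodings. It is a form of the principle that convolutions are almost periodic (see Croot and Sisask, 2010).

**Lemma A.3.** *Let $w$ be a decay with $W_t=\sum_{j<t}w(j)\to\infty$. Let $|u_j|\le1$, and let $g$ be any feature with values in $[-1,1]$. Then*
$$c_t=\frac1{W_t}\sum_{j=0}^{t-1}w(j)\,u_j\,g_{t-j}$$
*is simple.*

*Proof.* Fix $\varepsilon\in(0,1)$, $m$ and $n$. Put $U_j=(u_{j+1},\dots,u_{j+m})/\sqrt m$, so that $|U_j|\le1$. For a block $(t,t+m]$ with $t\ge\varepsilon n$, define
$$Y_t=\frac1{W_t}\sum_{j<t}w(j)\,g_{t-j}\,U_j .$$

For $1\le i\le m$, we compare $c_{t+i}$ with $\sqrt m\,Y_t(i)$. The $i$ new terms in the numerator of $c_{t+i}$ contribute at most $m$. The old terms change by at most $\sum_{j<t}(w(j)-w(j+i))\le m$. The denominator changes by at most $m$. Hence
$$|c_{t+i}-\sqrt m\,Y_t(i)|\le3m/W_t.\tag{3}$$

Now let $\Sigma=W_n^{-1}\sum_{j<n}w(j)U_jU_j^{\mathsf T}$, which has trace at most $1$. Let $\mathcal V$ be the span of its eigenvectors with eigenvalue above $\varepsilon^3$. Then $\dim\mathcal V\le\varepsilon^{-3}$.

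Since $w$ is nonincreasing, $W_t\ge\varepsilon W_n$. For any unit vector $a\perp\mathcal V$, Cauchy–Schwarz gives
$$\langle a,Y_t\rangle^2\le\frac1{W_t}\sum_{j<t}w(j)\langle a,U_j\rangle^2\le\frac{a^{\mathsf T}\Sigma a}{\varepsilon}\le\varepsilon^2.$$
So $Y_t$ is within $2\varepsilon$ of a fixed $\varepsilon$-net of the unit ball of $\mathcal V$. Such a net needs at most $(3/\varepsilon)^{\varepsilon^{-3}}$ points, a number independent of $m$.

Use $\sqrt m$ times each net point, clipped to $[-1,1]^m$, as a template that depends only on the length of its argument. By (3), the smallest error is at most $2\varepsilon+o(1)$ on each block considered, as $n\to\infty$. The remaining blocks form a fraction $\varepsilon+o(1)$ and have error at most $2$. All estimates are uniform in $x$. ∎

*Proof of Thm. 3.2.* By Lemmas A.1 and A.2, it suffices to show that a head with simple input has simple output.

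Divide the numerator and denominator of (1) by $W_t$. Each coordinate then has the form
$$\frac1{W_t}\sum_{j<t}w(j)\,\Psi(\beta_t,h_t,h_{t-j},r_j),$$
with $\Psi$ continuous on a compact set. By the Stone–Weierstrass theorem, $\Psi$ is a uniform limit of finite sums of products $f(\beta,h)\,g(h')\,u(r)$, where we may take $|g|,|u|\le1$. The weights $w(j)/W_t$ sum to one, so by Lemma A.2 it suffices to treat one product.

The factor $f(\beta_t,h_t)$ is simple, because $\beta_t$ converges. The other factor is
$$c_t=\frac1{W_t}\sum_{j<t}w(j)\,u(r_j)\,g(h_{t-j}).$$

**Case $W_t\to\infty$.** Lemma A.3 applies.

**Case $W_t$ bounded.** For large $t$, the feature $c_t$ is uniformly approximated by fixed finite linear combinations of delays of $g(h_t)$. Lemma A.2 applies.

Finally, $\beta_t\sigma$ is bounded, so the normalized denominator is bounded away from zero. The quotient is therefore simple. ∎

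*Proof of Cor. 3.6.* Thm. 3.2 gives the lower bound. For the upper bound, we use the theorem of Feder et al. (1992) that $\pi(x)$ is the limit as $k\to\infty$ of the $\limsup_n$ of the best order-$k$ Markov error on the first $n$ symbols.

Run exponential weights over the $2^{2^k}$ deterministic order-$k$ predictors, restarting every $m$ steps. Average its predictions over the $m$ possible restart offsets. The loss is linear, so the error exceeds the best order-$k$ error by at most $\sqrt{2^k\log2/(2m)}+o(1)$.

For large $t$, this average is a fixed function of the last $m+k$ symbols. Take a head with zero scores, value $x_s$, and $w(j)=3^{-j}\mathbf 1\{j<m+k\}$. It encodes these symbols injectively, and a feedforward map implements the finite table. Let $m\to\infty$ and then $k\to\infty$. ∎

### A.2 Rotary Encodings

The following standard fact is stated with an additional flag track, which we need in Sec. A.4.

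**Lemma A.4.** *Suppose $x_t=(b_t,f_t)$, where $(b_t)$ is a normal binary sequence and the flag $f_t$ is blank outside a set of density zero. Under the error loss, $F_{S,n}(x)\to1/2$ for every $S$.*

*Proof.* Guessing a fair bit and a blank flag gives the upper bound.

For the lower bound, deterministic outputs suffice, since the loss is linear. Let $K$ be the number of such $S$-state predictors, counting their initial states. On a uniform word of $m+1$ bits with blank flags, exponential weights over these predictors makes at least $m/2$ errors in expectation. The best of them in hindsight therefore makes at least $m/2-\sqrt{(m\log K)/2}$ errors in expectation.

The empirical law of the windows of length $m+1$ in $x$ converges to this uniform law. Summing over windows gives
$$\liminf_nF_{S,n}(x)\ge\tfrac12-\sqrt{\log K/(2m)}.$$
Let $m\to\infty$. ∎

*Proof of Thm. 3.3.* We color the circle $\mathbb R/\mathbb Z$, read the colors along the orbit $t\omega$, and refine the coloring slowly.

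**The colorings.** For each $r\ge1$, let $g_r$ assign independent uniform signs to the $2^r$ dyadic arcs, independently across $r$. For $0\le i<2^r$, consider the function equal to $g_{r+1}$ on $[0,i2^{-r})$ and to $g_r$ elsewhere. List these functions in lexicographic order of $(r,i)$ as $f_0,f_1,\dots$. The measure of $\{f_j\ne f_{j-1}\}$ tends to zero.

For a word $a$ of length $m$, let
$$E_j(a)=\{\theta:f_j(\theta+i\omega)=a_i\text{ for }1\le i\le m\}.$$
For large $r$, the $m$ points lie in different arcs, so $E_j(a)$ has expected measure $2^{-m}$. Its measure depends on at most $2^{r+1}$ signs, each of which changes it by at most $m2^{-r}$. By McDiarmid's inequality, a deviation above $1/r$ has probability at most $2\exp(-2^r/(mr)^2)$.

These probabilities are summable over $(r,i)$. By Borel–Cantelli, we can fix the signs so that the measure of $E_j(a)$ tends to $2^{-m}$ for every word $a$.

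**The sequence.** Put $T_0=0$ and $x_t=f_j(t\omega)$ for $T_j<t\le T_{j+1}$. The times $T_j$ are chosen inductively.

Given $T_{j-1}$, let $D_j$ be the union of $\{f_j\ne f_{j-1}\}$, the discontinuities of $f_j$, and the points $s\omega$ with $s\le T_{j-1}$. Choose $\delta_j<1/4$ so that the closed $\delta_j$-neighborhood $B_j$ of $D_j$ exceeds $D_j$ in measure by at most $1/j$. The measure of $B_j$ then tends to zero.

For large $t$, at least $\delta_jt/2$ of the points $s\omega$ with $s\le t$ lie within $\delta_j/2$ of $(t+1)\omega$. The attention weight on points farther than $\delta_j$ is therefore at most
$$\frac2{\delta_j}\exp\big(-\beta_t(\cos\pi\delta_j-\cos2\pi\delta_j)\big).\tag{4}$$

Equidistribution of an irrational rotation is uniform in the starting point. So there is $N_j$ with the following property. In any $N$ consecutive steps, the number of visits to $B_j$, and to each $E_j(a)$ with $|a|\le j$, differs from $N$ times the measure of that set by at most $N/j+N_j$.

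With $N_0=0$, choose $T_j>j(T_{j-1}+N_{j-1}+N_j)$ so large that (4) is at most $1/j$ for all $t\ge T_j$.

**The error.** Suppose $T_j\le t<T_{j+1}$ and $(t+1)\omega\notin B_j$. Any $s\le t$ with $s\omega$ within $\delta_j$ of $(t+1)\omega$ has $s>T_{j-1}$ and
$$x_s=f_j(s\omega)=f_j((t+1)\omega)=x_{t+1}.$$
The error at time $t$ is thus at most $1/j$.

For $T_j<n\le T_{j+1}$, the times up to $T_{j-1}$ form a fraction at most $1/j$ of the first $n$. Apply the equidistribution estimates to the two remaining intervals. The estimates for $B_{j-1}$ and $B_j$ give $\mathcal L_n(x)\to0$. Those for $E_{j-1}(a)$ and $E_j(a)$ show that $x$ is normal. Lemma A.4 gives $\pi(x)=1/2$. ∎

### A.3 The Limit for NoPE Transformers

*Proof of Prop. 3.1.* Fix $x$. By induction over layers, we write each activation as $h_t=H_t(c_t)$, where $c_t$ is a suffix of $x_1\cdots x_t$ of fixed length. Let $V$ denote the variation of these tables, as on the left of (2).

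Every table below takes values in a compact set independent of $x$ and $t$, so all position-wise maps are Lipschitz on its values. Constants $C$ depend only on the model. The embedding has $V=0$.

A position-wise map multiplies the variation by at most $C$. After a bounded initial period, a local head is a fixed Lipschitz function of boundedly many recent inputs. Lengthen the suffix and apply this function to the corresponding entries of the recent tables. During the initial period, use the table that is constantly equal to the actual output. The resulting variation is at most $C(1+V)$.

**A general global head.** Let $\mathbf k_s,\mathbf v_s$ be the actual keys and values on $x$. Define
$$\psi_t(y)=\log\sum_{s\le t}e^{\langle y,\mathbf k_s\rangle},\qquad A_t(y)=\sum_{s\le t}e^{\langle y,\mathbf k_s\rangle-\psi_t(y)}\,\mathbf v_s .$$
The gradient of $\psi_t$ is a mean of keys. The derivative of $A_t$ is a covariance of keys and values. Both functions are therefore $C$-Lipschitz, uniformly in $t$.

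The weight of the newest token in $A_{t+1}(y)$ is $1-e^{\psi_t(y)-\psi_{t+1}(y)}$. Hence
$$|A_{t+1}(y)-A_t(y)|\le C\big(\psi_{t+1}(y)-\psi_t(y)\big).\tag{5}$$

For a suffix $c$, put $y_t=\beta_t\mathbf q(H_t(c))$, and let $A_t(y_t)$ be the new table entry. At $c=c_t$ this is exactly the output of the head. Summing (5) at $y=y_t$ and telescoping gives
$$\begin{aligned}\sum_{t<n}|A_{t+1}(y_{t+1})-A_t(y_t)|\le{}&C\big(\psi_n(y_n)-\psi_1(y_1)\big)+\sum_{t<n}|A_{t+1}(y_{t+1})-A_{t+1}(y_t)|\\&+C\sum_{t<n}|\psi_{t+1}(y_{t+1})-\psi_{t+1}(y_t)|.\end{aligned}\tag{6}$$
The first term is at most $C(\log n+\beta_n)$. Since $\beta_t$ is monotone, $\sum_{t<n}|y_{t+1}-y_t|\le C\beta_n(1+V)$, which bounds the other two terms. Summing over the finitely many suffixes, the new variation satisfies
$$V'\le C\big(\log n+\beta_n(1+V)\big).\tag{7}$$

**The first global layer.** Here we save the factor $\beta_n$. The inputs to this layer lie in a finite set independent of $x$. After a bounded initial period, which contributes $O(1)$, their table does not depend on $t$.

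Fix $c$ and its query $\mathbf q$. The scores $a_s=\langle\mathbf q,\mathbf k_s\rangle$ lie in a fixed finite set, whose distinct elements differ by at least some $\Delta>0$. Their running maximum changes $O(1)$ times, and these steps contribute $O(1)$.

Consider an interval of times on which the running maximum equals $a^*$. Subtract $a^*$ from all scores, which leaves the output unchanged, and regard $A_t$ and $\psi_t$ as functions of the scalar $\beta\ge0$. Then $0\le\psi_t(\beta)\le\log n$, and
$$|A_t'(\beta)|\le C|\psi_t'(\beta)|\le C\min\{1,ne^{-\Delta\beta}\}.$$
Indeed, $|\psi_t'|$ is the attention average of $a^*-a_s\ge0$, and $A_t'$ is the covariance of $a_s-a^*$ with the values.

The last bound has integral $O(\log n)$ over $[0,\infty)$. The intervals $[\beta_t,\beta_{t+1}]$ have disjoint interiors. So, restricted to our interval of times, all three terms of (6) are $O(\log n)$.

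Thus $V\le C\log n$ after the first global layer. By (7), each later global layer multiplies this bound by at most $C\beta_n$. This proves (2). ∎

*Proof of Thm. 3.4.* Fix an $\varepsilon$-net of the compact set of maps from $\mathcal X^k$ to probability vectors. Each net point gives a template, defined arbitrarily on words shorter than $k$. The number of templates does not depend on $m$.

On each block, use the net point nearest to the table at the block's first position. By (2), the average error is at most
$$\varepsilon+Ck/m+Cm\,\beta_n^{L-1}(\log n)/n.$$
Hence $p_t$ is simple, and Lemma A.1 applies. ∎

*Proof of Cor. 3.7.* Let $k$ be as in Prop. 3.1, adding an unused global layer if the model has none. Repeat the word consisting of $k+1$ plus signs followed by $k+1$ minus signs.

In every period, the suffix of $k$ minus signs occurs at two consecutive times, with sums $1$ and $0$. A model that computes majority therefore has variation $\Omega(n)$. By (2), this forces $\alpha(L-1)\ge1$.

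For the upper bound, let $N_\pm$ count the two letters up to time $t$. Uniform attention gives $u_t=(N_+-N_-)/t$. A head with score $u_tx_s$ and value $x_s$ replaces $u_t$ by
$$\tanh\big(\beta_tu_t+\tfrac12\log(N_+/N_-)\big).$$
This has the sign of $N_+-N_-$, and its magnitude is at least $\frac12\min\{1,\beta_t|u_t|\}$.

After $j=\lceil1/\alpha\rceil$ such layers, the result is at least $2^{-j}$ if $N_+>N_-$, and at most $0$ otherwise. A clipped linear output finishes the computation. ∎

### A.4 Optimality of the Exponent

*Proof of Thm. 3.5.* The sequence will repeat longer and longer periods. Before each new period, it writes that period into the context as a table. Rare flags create a clock signal of size $1/t$, which the network amplifies and uses as an index into the table.

Put $j=\lfloor1/\alpha\rfloor$. Then $j+2\le L$ and $j\alpha\le1<(j+1)\alpha$. We use $j+2$ layers, and any remaining layers act as the identity.

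A letter is a pair $(b_t,f_t)$ with $b_t\in\{\pm1\}$ and $f_t\in\{\text{blank},\text{short},\text{long},\text{entry}\}$. Write $e_s=\mathbf 1\{f_s=\text{entry}\}$.

**The network.** The first layer uses uniform attention. It computes the running mean $\mu_t$ of the bits and the running frequencies $\nu_t,\nu_t',z_t^{(0)}$ of the short, long and entry flags. It sets $y_t^{(0)}=\nu_t'-\nu_t^2$.

Each of the next $j$ layers has one head for $y$ and one for $z$. If the current value is $u_t\in[-1,1]$, the head uses score $e_s(u_tb_s+2)$ and value $b_s$. Suppose the entries seen so far contain equally many bits of each sign, and at least one of each. Then the new value is
$$\tanh(\beta_tu_t)+O(te^{-\beta_t}).\tag{8}$$
Call the final values $y_t$ and $z_t$.

The last layer uses the familiar quadratic score for table lookup (see Yang et al., 2024). It has value $b_s$ and score
$$e_s\big(2\nu_ty_t\,\mu_s-z_t(\mu_s^2+\nu_s)+5\big).\tag{9}$$
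From its output $o_t$, the model predicts $(\pm1,\text{blank})$ with probability $(1\pm o_t)/2$.

All these scores are inner products of a query and a key. The required position-wise products can be computed exactly by gated units, since $ab=\mathrm{ReLU}(a)b-\mathrm{ReLU}(-a)b$.

**The clock.** Fix even numbers $M\ge4$ and $E\ge2$. Consider times $t$ at which there have been $\lfloor t/M\rfloor$ short flags, $\lceil t/M^2\rceil$ long flags, and $E$ entries, half of each sign.

Write $h=t\bmod M^2$ as $i+Mi'$ with $0\le i,i'<M$. Then $\nu_t=1/M-i/(Mt)$, and expansion gives
$$y_t^{(0)}=\frac{\varphi_h}{t}+O(t^{-2}),\qquad\text{where }\varphi_0=0\text{ and }\varphi_h=1+\frac{i-Mi'}{M^2}\text{ for }h\ne0.$$
The numbers $\varphi_h$ are distinct and lie in $[0,2)$. Also $z_t^{(0)}=E/t$.

Put $\gamma_t=\beta_t^j/t$. Let $\Lambda(u)=u$ if $j\alpha<1$, and $\Lambda(u)=\tanh u$ if $j\alpha=1$. The error in (8) decays faster than any power of $t$. Applying (8) $j$ times therefore gives
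$$y_t=(\Lambda(\varphi_h)+o(1))\gamma_t,\qquad z_t=(\Lambda(E)+o(1))\gamma_t.$$
Since $\beta_t\gamma_t=t^{(j+1)\alpha-1}$, it follows that
$$\beta_tz_t\to\infty,\qquad\frac{\nu_ty_t}{z_t}=\rho_h+o(1),\qquad\rho_h:=\frac{\Lambda(\varphi_h)}{M\Lambda(E)}.\tag{10}$$
The $\rho_h$ are distinct points of $[0,1/M]$. For fixed $M$ and $E$, these limits are uniform over all prefixes with the stated counts.

**The periods.** For each even $M$, form a word $u^M$ of length $M^2$, indexed modulo $M^2$. Concatenate as many copies as fit of a cyclic de Bruijn word of order $\lfloor\log_2M\rfloor$. Fill the remainder, which has even length below $M$, with alternating signs.

Each $u^M$ has equally many bits of each sign. As $M\to\infty$, every fixed word of length $m$ has cyclic frequency tending to $2^{-m}$ in $u^M$.

**The sequence.** There is one stage for each even $M\ge M_0$, where $M_0$ is a large even constant. Stage $M$ occupies $(T_M,T_{M+2}]$ and contains $M^2$ entries. The total number $E_M$ of entries up to its end does not depend on the times $T_M$. Neither do the numbers $\rho_h$ defined by (10) with $E=E_M$.

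Before the first stage, use alternating bits, no entries, and the short and long flag counts prescribed for $M_0-2$.

Throughout stage $M$, place a short flag whenever $\lfloor t/M\rfloor$ exceeds the number of short flags so far. Place a long flag whenever $\lceil t/M^2\rceil$ exceeds the number of long flags so far. Both counts start at or above their targets. So these flags occur only at $t\equiv0\pmod M$ and $t\equiv1\pmod{M^2}$ respectively, and they never collide.

The stage has three phases.

1. *Wait.* Emit alternating bits until time $\lceil T_MM^2/(M-2)^2\rceil$. From then on, both flag counts equal their targets.
2. *Write.* Take the residues $h$ in increasing order of $\rho_h$. For each, emit bits that move $\mu_t$ toward $\rho_h$ until it is within $2/T_M$. At the next position without a short or long flag, emit $(u^M_{h+1},\text{entry})$. The at most two intervening bits are arbitrary.
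3. *Read.* Emit $b_t=u^M_t$, with no entries, until time $T_{M+2}$.

We can make $T_M$ as large as we wish by prolonging the preceding read phase, or the initial prefix when $M=M_0$. Require $T_M\ge M^3$, $T_M\ge MT_{M-2}$ for $M>M_0$, and $|\mu_{T_M}|\le1/M$. The last condition can be met because the preceding period is balanced.

The wait phase lasts $O(T_M/M)$ steps and leaves $|\mu_t|=O(1/M)$. While $|\mu_t|\le1/2$, each steering step moves the mean by between $1/(2t)$ and $2/t$. The total distance to cover is $O(1/M+M^2/T_M)=O(1/M)$. Hence the write phase also lasts $O(T_M/M)$ steps.

The entry for residue $h$ is written at a position $s$ with
$$(\mu_s,\nu_s)=(\rho_h,1/M)+O(1/T_M).\tag{11}$$
Take $T_M$ large enough that these entries have $\nu_s\ge1/(M+1)$. All entries of earlier stages then have $\nu_s\ge1/(M-1)$.

**The error.** Let $t$ lie in the read phase of stage $M$, with residue $h$, and put $\rho=\nu_ty_t/z_t$. The counting hypotheses of (10) hold.

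In (9), every entry has score at least $1$ and every other position has score $0$. The other positions therefore receive total weight $O(te^{-\beta_t})$. An entry $s$ has score
$$5+z_t\big(\rho^2-(\mu_s-\rho)^2-\nu_s\big).$$

Compare the entry for $h$ in the current stage with the other entries. Those of the current stage have $\mu_s$ bounded away from $\rho_h$. Those of earlier stages have $\nu_s\ge1/(M-1)$. By (10) and (11), for large $T_M$ the entry for $h$ leads all of them by at least $c_Mz_t$, where $c_M>0$ does not depend on $T_M$.

There are only $E_M$ entries, and $\beta_tz_t\to\infty$. So we can choose $T_M$ such that this entry receives weight at least $1-1/M$ throughout the read phase, however long that phase is. Its bit is $u^M_{h+1}$, which equals $b_{t+1}$ except possibly at the last step of the stage.

For $T_M<n\le T_{M+2}$, the total error up to $n$ is therefore $O(n/M)$. This counts all times up to $T_{M-2}$, the wait and write phases of the last two stages, the flagged positions, and the error $1/M$ or $1/(M-2)$ per reading step. Hence $\mathcal L_n(x)\to0$.

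The same count shows that the flags have density zero. It also shows that, apart from $O(n/M)$ positions, the bits consist of two runs of repetitions of $u^{M-2}$ and $u^M$. The bit sequence is thus normal, and Lemma A.4 gives $\pi(x)=1/2$. This proves part 1.

**The binary alphabet.** Write a letter as three binary digits $b,f',f''$, and encode it as $110\,b\,0\,f'\,0\,f''\,0$. The pattern $11$ occurs only at the start of a codeword. A local layer of span $18$ can therefore find the current position within the codeword and decode $x_t$ at position $9t$.

Run the network above with its scores multiplied by $9^{-\alpha}$, and add a large constant to the score of every key at the end of a codeword. At position $9t$, each head then acts on the codeword ends with scale $\beta_t$, up to an additional output error $O(te^{-\beta_t})$.

This error is of the size already allowed in (8). In the first layer it is $o(t^{-2})$, so (10) and (11) remain valid. The proof above therefore applies, after enlarging the $T_M$ if necessary. A final local layer retrieves the prediction made at the latest codeword end and spells out the next codeword. The error again tends to zero.

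An $S$-state predictor for the encoded sequence yields an $S$-state predictor for $x$. The latter processes whole codewords, guesses a blank flag, and uses the bit prediction that would follow $110$. By Lemma A.4, the binary predictor has asymptotic error at least $1/2$ on the fourth digits of the codewords. Its overall asymptotic error is therefore at least $1/18$. This proves part 2. ∎
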